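\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\av}{av}

\title{Semialgebraic monotone stochastic recursive inclusions in two timescales: tracking without stability, with an application to Lagrangian problems with a duality gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two timescale stochastic recursive inclusions whose joint mean field is monotone, semialgebraic and of linear growth. The iterates may be unbounded, and the faster inclusion need not have an attractor or even an equilibrium. We form a reduced operator from the equilibria of the faster inclusion, counting those at infinity, and assume that it is maximal monotone. Let $a_n$ and $b_n$ be the faster and slower step sizes, subject to the usual summability conditions and a mild regularity condition. We prove that the slower iterate almost surely follows the semiflow of the reduced operator, uniformly over the whole future, if $a_n/b_n$ grows faster than every power of $b_0+\dots+b_n$. This growth is necessary if the conclusion is to hold for all such problems. For convex-concave problems in this class, maximality holds whenever the problem of the slower player is feasible, even if there is a duality gap. In particular, with these step sizes and the multiplier on the faster timescale, the slower iterate of plain projected stochastic descent-ascent converges to a solution of every semidefinite program that has one.
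\end{abstract}

\section{Introduction}
The $o.d.e.$ method of Ljung \cite{Ljung} and Bena\"im \cite{Benaim} relates a stochastic approximation algorithm to a deterministic flow. Bena\"im, Hofbauer and Sorin \cite{BHS} carried it over to differential inclusions, and Borkar \cite{Borkar97} to pairs of recursions that run on different timescales. The two extensions were combined by Perkins and Leslie \cite{Perkins} and by Ramaswamy and Bhatnagar \cite{RB}. In \cite{RB} the faster inclusion has a compact global attractor for each value of the slower variable, and the slower drift is convexified over this attractor. Yaji and Bhatnagar \cite{Yaji} added Markov noise, and Borkar \cite{Borkar24} replaced the attractor by invariant measures. These two timescale results are for bounded iterates. Boundedness, usually called \emph{stability}, can be derived from conditions on the dynamics at infinity \cite{LB,Mahadevan}.

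\paragraph{}
In the application that motivates \cite{RB}, descent-ascent on a Lagrangian, stability can be false (see Section~\ref{sec:app}). For most values of the multiplier, the Lagrangian of a linear or semidefinite program is unbounded below, so the faster dynamics has neither an attractor nor an invariant probability measure. If the timescales are exchanged, the same happens at every infeasible point. When strong duality fails, the coupled system has no equilibrium at all. We ask what the slower iterate does in these situations.

\paragraph{}
Let $X\subseteq\R^d$ and $Y\subseteq\R^k$ be closed convex sets, possibly the whole spaces, with projections $\Pi_X$ and $\Pi_Y$. We study the recursion
\begin{equation}\label{rec}
\begin{split}
x_{n+1}&=\Pi_X\left(x_n-a_n\left[u_n+M^1_{n+1}\right]\right),\\
y_{n+1}&=\Pi_Y\left(y_n-b_n\left[v_n+M^2_{n+1}\right]\right),
\end{split}
\qquad\qquad (u_n,v_n)\in F(x_n,y_n),
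\end{equation}
where $F$ is a monotone semialgebraic Marchaud map and $M^1,M^2$ are martingale differences. Define the slower clock, the step-size ratio and the \emph{separation exponent} by
\begin{equation}\label{gamma}
s_n=2+\sum_{i<n}b_i,\qquad \eps_n=\frac{b_n}{a_n},\qquad \gamma_n=\frac{\log(1/\eps_n)}{\log s_n}.
\end{equation}
In Section~\ref{sec:ass} we attach to $F$ a monotone operator $S$ on $\R^k$. Suppose that $S$ is maximal and that the step sizes and the noise satisfy $(A2)$ and $(A3)$ below. We prove the following.
\begin{itemize}
\item If $\gamma_n\to\infty$, then almost surely $y_n$ tracks $\dot y\in-S(y)$ uniformly over the \emph{infinite} horizon. If $S$ has a zero, then $y_n$ is asymptotic to a single solution. For a given problem it suffices that $\liminf\gamma_n$ exceed a finite threshold (Theorem~\ref{main}).
\item If $\gamma_n\not\to\infty$, then tracking fails for some semidefinite program, even without noise (Theorem~\ref{sharp}).
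\end{itemize}
So the customary condition $b_n/a_n\to0$ is no longer enough. Among the step sizes $a_n=(n+1)^{-\alpha}$, $b_n=(n+1)^{-\beta}$ with $1/2<\alpha<\beta\le1$, exactly those with $\beta=1$ work for every problem in the class.

\paragraph{}
In Section~\ref{sec:app} we identify $S$ for convex-concave problems. Under the same assumptions on $F$, the steps and the noise, the Lagrangian scheme with a slow multiplier converges to a dual solution whenever there is one. The scheme with a fast multiplier, which is set aside in \cite{RB} for lack of stability, converges to a primal solution whenever there is one. Both statements concern the slower iterate, and both allow the two optimal values to differ. By comparison, Ryu, Liu and Yin \cite{Ryu} show that Douglas--Rachford splitting is asymptotically feasible and optimal under strong duality, and conjecture that it fails otherwise. Tsuchiya et al.\ \cite{Tsuchiya} show that certain infeasible interior point methods produce a value between the primal and the dual value.

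\paragraph{}
Several tools come from the theory of monotone operators, which was brought to single timescale stochastic approximation in \cite{BH}. The operator $S$ is a relative of the variational sum and composition \cite{ABT,PRT}, and its definition borrows the notion of an asymptotic critical point \cite{KOS}. Infinite horizon tracking is the almost-orbit property of \cite{MK}, and Lemma~\ref{compare} uses B\'enilan's doubling of the time variable \cite{Benilan}. Classical graph convergence \cite{Brezis} treats noiseless flows on bounded time intervals from well-prepared initial data. The main difficulty here is that the data are not well prepared: $y_n$ may oscillate rapidly with amplitude of order one. Lemma~\ref{rotation} and Theorem~\ref{slow} show that this oscillation dies out. To our knowledge they are new.

\section{Preliminaries and assumptions}
\subsection{Definitions and notations}
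Norms are Euclidean, and a set-valued map is identified with its graph. A \emph{Marchaud map} has nonempty compact convex values, a closed graph and at most linear growth. A map $T$ is \emph{monotone} if $\ip{w-w'}{z-z'}\ge0$ for all $(z,w),(z',w')\in T$, and \emph{maximal} if it has no proper monotone extension. A set is \emph{semialgebraic} if it is a finite Boolean combination of sets given by polynomial inequalities. We use four groups of standard facts.
\begin{itemize}
\item[(F1)] A monotone $T$ is maximal if and only if $I+T$ is onto. Then $(I+hT)^{-1}$ is everywhere defined and nonexpansive for all $h>0$ \cite{Brezis}.

\item[(F2)] Let $T$ be maximal monotone and $(\zeta,w)\in T$. Then $\dot z\in-T(z)$, $z(0)=\zeta$, has a unique solution. It is $|w|$-Lipschitz, and each $T(z(t))$ contains a vector of norm at most $|w|$. The semiflow is nonexpansive and extends to the convex set $\overline{\dom T}$. Its trajectories are bounded if $T$ has a zero and unbounded otherwise \cite{Brezis}. In the first case their time averages converge to a zero \cite{BB}. If $\varphi$ is proper, closed and convex, then $T=\partial\varphi$ is maximal monotone, $\varphi(z(t))\to\inf\varphi$, and $z(t)$ converges to a minimizer if there is one \cite{Brezis,Bruck}.

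\item[(F3)] Sets defined by first order formulas from semialgebraic sets are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A real semialgebraic function of $t$ is, as $t\to\infty$, either eventually zero or asymptotic to $ct^\alpha$ with $c\ne0$. Only finitely many exponents $\alpha$ occur within a semialgebraic family \cite{DM}.

\item[(F4)] Let $V_n,\alpha_n,\beta_n\ge0$ be adapted, with $\E[V_{n+1}|\cF_n]\le(1+\alpha_n)V_n+\beta_n$ and $\sum(\alpha_n+\beta_n)<\infty$ a.s. Then $V_n$ converges a.s.\ \cite{RS}. In particular, a nonnegative series converges a.s.\ if the conditional means of its terms are a.s.\ summable. A martingale converges a.s.\ if the conditional variances of its increments are a.s.\ summable.
\end{itemize}

\subsection{Assumptions}\label{sec:ass}
We impose the following conditions on (\ref{rec}).
\begin{itemize}
\item[(A1)] $X$ and $Y$ are nonempty, closed, convex and semialgebraic. $F$ is a monotone semialgebraic Marchaud map on $X\times Y$.
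\item[(A2)] The step sizes are positive and deterministic, $\sum b_n=\infty$, $\sum a_n^2<\infty$ and $\eps_n\to0$. For some $c_0>0$ and all large $n$,
\begin{equation}\label{regular}
\eps_n-\eps_{n+1}\ \ge\ c_0\,\gamma_n\,\eps_n\,b_n/s_n .
\end{equation}
\item[(A3)] The point $(x_0,y_0)\in X\times Y$ is square integrable. The variables $x_n,y_n,u_n,v_n$ and $M_n=(M^1_n,M^2_n)$ are adapted to a filtration $\{\cF_n\}$, with $\E[M_{n+1}|\cF_n]=0$ and $\E[|M_{n+1}|^2\,|\,\cF_n]\le K(1+|x_n|^2+|y_n|^2)$.
\end{itemize}
Condition (\ref{regular}) says that the local exponent of decay of $\eps_n$ in $s_n$ is at least a fixed fraction of the overall exponent $\gamma_n$. It holds for the power laws of the introduction, with any constant factors. For them $\gamma_n\to(\beta-\alpha)/(1-\beta)$, read as $\infty$ when $\beta=1$.

Let $A=F+\mathcal N_{X\times Y}$, where $\mathcal N$ denotes the normal cone. This operator is semialgebraic and monotone. It is maximal by (F1): Kakutani's theorem solves the variational inequality for $I+F-c$ on $X\times Y$ cut down to a large ball, and strong monotonicity bounds the solution independently of the radius. We write points of $A$ as $(x,y;u,v)$. The \emph{reduced operator} is
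\[
S=\left\{(y,v)\ \middle|\ \exists\,(x^j,y^j;u^j,v^j)\in A:\ y^j\to y,\ v^j\to v,\ (1+|x^j|)\,|u^j|\to0\right\}.
\]
Bounded sequences $x^j$ correspond to equilibria of the faster inclusion. Unbounded ones may be viewed as equilibria at infinity. Lemma~\ref{approx} shows that $S$ is monotone.
\begin{itemize}
\item[(A4)] $S$ is maximal monotone.
\end{itemize}
We write $\Phi$ for the semiflow of $\dot y\in-S(y)$, and $\Pi$ for the projection onto $\overline{\dom S}$.

Assumption $(A4)$ concerns only the mean field. It takes the place of the stability assumption and of both attractor assumptions of \cite{RB}. It holds if $0$ is in the relative interior of $\{u\mid(x,y;u,v)\in A\text{ for some }x,y,v\}$, for instance if $X$ is bounded. In that case the part of $S$ that comes from true equilibria is already maximal, by \cite[Theorem 12.43]{RW} applied to $A^{-1}$. For convex-concave problems it follows from feasibility alone (Lemma~\ref{saddle}). It is not automatic in general: for $F(x,y)=(-y^2/x,\,y)$ on $[1,\infty)\times[-1,1]$ we have $S=\{(0,0)\}$.

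\section{Proof of convergence}
We begin with two deterministic lemmas, which use only $(A1)$. For $\kappa>0$ the operator
\[
A_\kappa=\left\{(\sqrt\kappa\,x,\,y;\ u/\sqrt\kappa,\,v)\ \middle|\ (x,y;u,v)\in A\right\}
\]
is maximal monotone. For $c\in\R^k$ write $J_\kappa(c)=(I+A_\kappa)^{-1}(0,c)=(\sqrt\kappa\,x_\kappa,y_\kappa)$. Equivalently,
\begin{equation}\label{resolvent}
(x_\kappa,\,y_\kappa;\ -\kappa x_\kappa,\ c-y_\kappa)\in A .
\end{equation}

\begin{lemma}\label{approx}
$S$ is monotone. There is $p\ge1$ such that the following holds for all large $R$. If $(z,w)\in S$, $|z|,|w|\le R$ and $0<\kappa\le R^{-p}$, then there is $(\xi,z';-\kappa\xi,w')\in A$ with
\[
\sqrt\kappa\,|\xi|\le1/R,\qquad |z'-z|\le1/R,\qquad |w'-w|\le1/R .
\]
\end{lemma}
\begin{proof}
Fix $(z,w)\in S$ and a sequence as in the definition of $S$. Let $\rho(\kappa)$ be the distance from $(0,z;0,w)$ to $A_\kappa$. The numbers
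\[
\kappa_j=\frac{|u^j|}{1+|x^j|}+\frac1{j(1+|x^j|)^2}
\]
tend to $0$, and so do $\kappa_j|x^j|^2$ and $|u^j|^2/\kappa_j$. Hence $\rho(\kappa_j)\to0$. As $\rho$ is semialgebraic, $\rho(\kappa)\to0$ when $\kappa\downarrow0$. Two points of $S$ can therefore be approximated within the same monotone set $A_\kappa$, so $S$ is monotone.

By (F1), $|J_\kappa(z+w)-(0,z)|\le3\rho(\kappa)\to0$. The maps $J_\kappa$ are nonexpansive, and so is the map $z+w\mapsto z$. The convergence is thus uniform on bounded subsets of $S$. Consider the infimum of those $t\ge1$ such that $|J_\kappa(z+w)-(0,z)|\le1/R$ for all $\kappa\le1/t$ and all $(z,w)\in S$ with $|z|,|w|\le R$. It is a finite semialgebraic function of $R$, so it is eventually less than some $R^p$. Now use (\ref{resolvent}) with $c=z+w$.
\end{proof}

A monotone flow can rotate. The next inequality will imply that $y$ can rotate very fast only if $x$ takes part in the motion.

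\begin{lemma}\label{rotation}
There are $C_0$ and $q\ge1$ such that, for all large $R$, any two points $(x^i,y^i;u^i,v^i)\in A$ with $|y^1|,|y^2|\le R$ satisfy
\[
\ip{v^2-2v^1}{y^1-y^2}\le C_0\,(|u^1|+|u^2|)(|x^1|+|x^2|)+\frac{|v^1|+|v^2|}R+R^q .
\]
\end{lemma}
\begin{proof}
Abbreviate $\pi=(|u^1|+|u^2|)(|x^1|+|x^2|)$. For $C,R,t>0$ let $\mathcal B(C,R,t)$ be the set of pairs of points of $A$ with
\[
|y^1|,|y^2|\le R,\qquad |v^1|+|v^2|=t,\qquad \ip{v^2-2v^1}{y^1-y^2}>C\pi+t/R .
\]
Select a pair semialgebraically in $(C,R,t)$, setting it to zero where $\mathcal B$ is empty. By (F3), the growth exponents in $t$ of $|x^2|$ and $|u^2|$ are bounded in absolute value by some $\alpha$ that depends on neither $C$ nor $R$. Put $C_0=2\cdot4^{\alpha+1}$.

Suppose that for some $R$ the set $\mathcal B(C_0,R,t)$ is nonempty for arbitrarily large $t$. It is then nonempty for all large $t$. Along the selection, $y^i(t)$ and $v^i(t)/t$ are bounded and semialgebraic, so they converge. For large $t$ we also have $|x^2(t/2)|\le2^{\alpha+1}|x^2(t)|$ and $|u^2(t/2)|\le2^{\alpha+1}|u^2(t)|$. Apply monotonicity to the first point at $t$ and the second point at $t/2$. This gives
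\[
0\le4^{\alpha+1}\pi(t)+\ip{v^1(t)-\tfrac12v^2(t)}{y^1(t)-y^2(t)}+o(t),
\]
which contradicts the definition of $\mathcal B(C_0,R,t)$.

Hence $t(R)=\sup\{t\mid\mathcal B(C_0,R,t)\ne\emptyset\}$, with $\sup\emptyset=0$, is finite. It is polynomially bounded by (F3). Pairs with $|v^1|+|v^2|>t(R)$ satisfy the claim without the term $R^q$. For the other pairs the left side is at most $4R\,t(R)$.
\end{proof}

For the rest of this section we assume $(A1)$--$(A4)$ and
\begin{equation}\label{threshold}
\liminf_{n\to\infty}\gamma_n>\gamma^*:=72\,pq .
\end{equation}
Sums start at a large deterministic index $n_0$, beyond which (\ref{regular}) holds, $a_n\le1$ and $\gamma_n>\gamma^*$. In particular $\eps_n\le1$ decreases and $b_n\le\eps_n$. The letter $C$ denotes finite constants. They may depend on the sample path, except in bounds on conditional moments. Put
\begin{gather*}
e_n=\eps_n|x_n|^2,\qquad\theta_n=1+\eps_n(|x_n|^2+|y_n|^2),\\
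Q_n=a_nb_n|u_n+M^1_{n+1}|^2+b_n^2|v_n+M^2_{n+1}|^2,\qquad
\Lambda_n=-2\sum_{i<n}b_i\ip{M_{i+1}}{(x_i,y_i)} .
\end{gather*}
Then $\eps_n|x_{n+1}-x_n|^2\le Q_n$. Linear growth and $(A3)$ give
\begin{equation}\label{moments}
\E\left[Q_n+\frac{b_n^2}{\eps_n}|M_{n+1}|^2\,\middle|\,\cF_n\right]\le Ca_n^2\theta_n,\qquad
\E\left[(\Lambda_{n+1}-\Lambda_n)^2\,\middle|\,\cF_n\right]\le Ca_n^2\theta_n^2 .
\end{equation}
Projections are nonexpansive and $(x_n,y_n;u_n,v_n)\in A$. Expanding squares, we find that every $(\xi,z;u,w)\in A$ satisfies
\begin{multline}\label{basic}
\eps_n\left(|x_{n+1}-\xi|^2-|x_n-\xi|^2\right)+|y_{n+1}-z|^2-|y_n-z|^2\\
+2b_n\ip{u}{x_n-\xi}+2b_n\ip{w}{y_n-z}
\le\Lambda_{n+1}-\Lambda_n+Q_n+2b_n\ip{M_{n+1}}{(\xi,z)} .
\end{multline}

We cut time into blocks. Given $n_j$, put $r_j=\eps_{n_j}^{-1/\gamma^*}\ge s_{n_j}$, and let $n_{j+1}$ be the first $n>n_j$ such that
\[
s_n-s_{n_j}\ge r_j^{-2}\qquad\text{or}\qquad\eps_n<(1-1/r_j)\,\eps_{n_j}.
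\]
The block $[s_{n_j},s_{n_{j+1}}]$ has length $\ell_j\le2r_j^{-2}$. Call it \emph{long} if $\ell_j\ge r_j^{-2}$ and \emph{short} otherwise. A short block has $r_j^{-2}\le\gamma^*(1/r_j-1/r_{j+1})$, by Bernoulli's inequality. A long block has $r_j^{-4}\le\ell_j/s_{n_j}^2$. Therefore
\begin{equation}\label{blocks}
\sum_{j\text{ short}}\ell_j<\infty,\qquad\sum_jr_j^{-4}<\infty .
\end{equation}
Within a given block we write $r=r_j$, $\ell=\ell_j$, $\eps=\eps_{n_j}$ and $B=r^{6q}$.

\begin{lemma}\label{apriori}
Almost surely $e_n+|y_n|^2=O(s_n^3)$. Moreover, for all large $j$ and $n_j\le i\le l\le n_{j+1}$,
\[
\sqrt\eps\,|x_l|\le r^2,\qquad|y_l|\le r^2,\qquad\Big|\sum_{n=i}^{l-1}b_nM_{n+1}\Big|\le\sqrt\eps\,r^2 .
\]
\end{lemma}
\begin{proof}
Fix $(z,w)\in S$. Let $\kappa_n$ be the power of $2$ with $\kappa_n\le\eps_n<2\kappa_n$. For large $n$, Lemma~\ref{approx} with $R=\kappa_n^{-1/p}$ gives a point $(\xi_n,z_n;-\kappa_n\xi_n,w_n)\in A$, which we take to depend only on $\kappa_n$. The numbers
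\[
\eta_n=\sqrt{\eps_{n+1}}\,|\xi_{n+1}-\xi_n|+|z_{n+1}-z_n|
\]
vanish unless $\kappa_{n+1}<\kappa_n$, and are $O(\kappa_n^{1/p})$. So they are summable.

Let $V_n=\eps_n|x_n-\xi_n|^2+|y_n-z_n|^2$. For this point, the two inner product terms on the left of (\ref{basic}) have total size at most $Cb_n\sqrt{V_n}\le b_n(V_n/s_n+C^2s_n)$. Hence
\[
\E[V_{n+1}|\cF_n]\le(1+\eta_n)\left[(1+b_n/s_n)V_n+Cb_ns_n+Ca_n^2(1+V_n)\right]+C\eta_n .
\]
Now $1+b_n/s_n=s_{n+1}/s_n$ and $\sum b_n/s_{n+1}^2<\infty$. By (F4), $V_n/s_n^3$ converges, which is the first claim.

Thus $\theta_n=O(s_n^3)$, and $\sum Q_n/s_n^3<\infty$ by (\ref{moments}). On a block $s_n\le2r$, and $\eps\le2\eps_n$ for $n<n_{j+1}$. The bounds on $x_l$ and $y_l$ follow. For $l=n_{j+1}$ we also use $\eps|x_l-x_{l-1}|^2\le2Q_{l-1}$. Finally consider $\sum_nb_nM_{n+1}/(\sqrt\eps\,r^2)$, where $\eps$ and $r$ belong to the block with $n_j\le n<n_{j+1}$. By (\ref{moments}) this martingale converges, which gives the last bound.
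\end{proof}

Define
\[
\Gamma_n=e_n+\sum_{i<n}(\eps_i-\eps_{i+1})|x_{i+1}|^2-\Lambda_n-\sum_{i<n}Q_i .
\]
For $t\in[s_n,s_{n+1})$ let $x(t),y(t),e(t),\Gamma(t)$ be equal to $x_n,y_n,e_n,\Gamma_n$.

\begin{lemma}\label{compare}
Almost surely the following hold for every sufficiently late block and all $t_0\le t_1$ in it.
\begin{itemize}
\item[(i)] If $(z,w)\in S$ and $|z|,|w|\le B$, then
\[
\Big[\Gamma(t)+|y(t)-z|^2\Big]_{t_0}^{t_1}+2\int_{t_0}^{t_1}\ip w{y(t)-z}\,dt\le B^{-4}.
\]
\item[(ii)] If $\dot z\in-S(z)$ and $|z|,|\dot z|\le B$ on $[t_0,t_1+1]$, then
\[
\Big[\Gamma(t)+|y(t)-z(t)|^2\Big]_{t_0}^{t_1}\le r^{-4}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $R=B^6$, so that $\eps=R^{-2p}$. Take $(\xi,z';-\eps\xi,w')$ from Lemma~\ref{approx} with $\kappa=\eps$. Then (\ref{basic}) implies
\begin{multline*}
\Gamma_{n+1}-\Gamma_n+|y_{n+1}-z'|^2-|y_n-z'|^2+2b_n\ip{w'}{y_n-z'}\\
\le2\eps_n\ip{x_{n+1}-x_n}\xi+2b_n\eps\ip{x_n}\xi+2b_n\ip{M_{n+1}}{(\xi,z')} .
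\end{multline*}
Sum over $i\le n<l$, where $t_0\in[s_i,s_{i+1})$ and $t_1\in[s_l,s_{l+1})$. Summation by parts and Lemma~\ref{apriori} give $|\sum\eps_n(x_{n+1}-x_n)|\le2\sqrt\eps\,r^2$. Since $\sqrt\eps|\xi|\le1/R$ and $\sqrt\eps\le1/R$, the sum of the right sides is at most $Cr^2B/R$. Replacing $(z',w')$ by $(z,w)$ costs $CB/R$. Replacing the sum by the integral costs $C\eps B^2$, because $b_n\le\eps$. All three errors are $o(B^{-4})$.

(ii) Let $h=B^{-3}$ and $\psi(t,\sigma)=\Gamma(t)+|y(t)-z(\sigma)|^2$. For $\sigma\in[t_0,t_1+h]$ put $\sigma_-=\max(\sigma-h,t_0)$ and $\sigma_+=\min(\sigma,t_1)$. For almost every $\sigma$, part (i) applied to $(z(\sigma),-\dot z(\sigma))$ reads
\[
\psi(\sigma_+,\sigma)-\psi(\sigma_-,\sigma)+\int_{\sigma_-}^{\sigma_+}\partial_\sigma\psi(t,\sigma)\,dt\le B^{-4}.
\]
Integrate in $\sigma$. The double integral equals $\int_{t_0}^{t_1}[\psi(t,t+h)-\psi(t,t)]\,dt$. After cancellation we are left with
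\[
\int_{t_1}^{t_1+h}\psi(t_1,\sigma)\,d\sigma-\int_{t_0}^{t_0+h}\psi(t_0,\sigma)\,d\sigma\le B^{-4}.
\]
Divide by $h$ and use $|\partial_\sigma\psi|\le4B^2$. We get $\psi(t_1,t_1)-\psi(t_0,t_0)\le9/B\le r^{-4}$.
\end{proof}

\subsection{Growth in the faster timescale}
Fix a deterministic Lipschitz solution $z^\circ(\cdot)$ of $\dot z\in-S(z)$ on $[0,\infty)$.

\begin{theorem}\label{fast}
Under $(A1)$--$(A4)$ and (\ref{threshold}), almost surely $\theta_n$ and $y_n-z^\circ(s_n)$ are bounded, $\Gamma_n-e_n$ converges, and
\begin{equation}\label{damping}
\sum_n\frac{b_n}{s_n\log s_n}\;e_n\log(1/\eps_n)<\infty .
\end{equation}
\end{theorem}
\begin{proof}
Lemma~\ref{compare}(ii) applies to $z^\circ$ on all late blocks. Adding over blocks and using (\ref{blocks}), we get
\begin{equation}\label{energy}
e_n+\sum_{i<n}(\eps_i-\eps_{i+1})|x_{i+1}|^2+|y_n-z^\circ(s_n)|^2\le C+\Lambda_n+\sum_{i<n}Q_i .
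\end{equation}
Let $\Xi_n=\big(\Lambda_n^2+(1+\sum_{i<n}Q_i)^2\big)^{1/2}$. By Lemma~\ref{apriori}, $\eps_n|y_n|^2$ is bounded. So (\ref{energy}) shows that $\theta_n/\Xi_n$ is almost surely bounded. The triangle inequality, Jensen's inequality and (\ref{moments}) give
\[
\E[\Xi_{n+1}|\cF_n]\le\sqrt{\Xi_n^2+Ca_n^2\theta_n^2}+Ca_n^2\theta_n
\le\Xi_n\left(1+Ca_n^2\left(\frac{\theta_n^2}{\Xi_n^2}+\frac{\theta_n}{\Xi_n}\right)\right).
\]
By (F4), $\Xi_n$ converges. Hence $\theta_n$ is bounded, $\sum Q_n<\infty$, and $\Lambda_n$ converges by (\ref{moments}). Each term on the left of (\ref{energy}) is bounded. In particular the series there converges, and so does $\Gamma_n-e_n$.

Finally, $e_n\le2\eps_n|x_{n+1}|^2+2Q_n$. Together with (\ref{regular}) this yields
\[
c_0\gamma_ne_nb_n/s_n\le2(\eps_n-\eps_{n+1})|x_{n+1}|^2+2Q_n,
\]
and (\ref{damping}) follows.
\end{proof}

\subsection{Convergence in the slower timescale}
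Lemma~\ref{compare} says that once $(\sqrt{\eps_n}x_n,y_n)$ is close to a point $(0,\zeta)$, where $S(\zeta)$ contains a vector of moderate size, $y_n$ follows $\Phi$ from then on. We now show that such times occur. The idea is to bound the oscillation of $y$ at each dyadic scale by the average of $e$. There are $O(\log(1/\eps))$ scales, and the logarithm in (\ref{damping}) pays for all of them.

\begin{theorem}\label{slow}
Under $(A1)$--$(A4)$ and (\ref{threshold}), almost surely there are a sequence of indices $N\to\infty$ and points $(\zeta_N,w_N)\in S$ such that
\[
e_N+|y_N-\zeta_N|^2\to0,\qquad\text{and}\qquad|w_N|\le r_j^{4q}\ \text{ when }n_j\le N<n_{j+1}.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: choice of blocks.} Let $\bar e_j$ be the average of $e(t)$ over block $j$, and let
\[
\nu_j=\max_{n_j\le l\le n_{j+1}}\left\{(\Lambda_l-\Lambda_{n_j})^2+\frac1\eps\Big|\sum_{n=n_j}^{l-1}b_nM_{n+1}\Big|^2+\sum_{n=n_j}^{l-1}Q_n\right\}.
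\]
Multiply the $n$th increments by the indicator of $\{\theta_n\le K'\}$. By Doob's inequality and (\ref{moments}), the modified $\nu_j$ has mean at most $C_{K'}\sum_{n_j\le n<n_{j+1}}a_n^2$. As $\theta_n$ is bounded and $K'$ is arbitrary, $\sum\nu_j<\infty$ a.s.

The weights $\omega_j=\ell_j/(s_{n_j}\log s_{n_j})$ have an infinite sum over the long blocks, by (\ref{blocks}). On the other hand $\sum\omega_j\bar e_j\log(1/\eps_{n_j})<\infty$ by (\ref{damping}). So $\bar e_j\log(1/\eps_{n_j})+\nu_j/\omega_j\to0$ along some sequence of long blocks. We work on these blocks, where eventually
\begin{equation}\label{good}
\bar e\,\log(1/\eps)\to0,\qquad\nu\le r^{-2},\qquad\sum_{n=n_j}^{n_{j+1}-1}|y_{n+1}-y_n|\le r^2/\sqrt\eps .
\end{equation}
The last bound holds because $\sum\sqrt{\eps_n}|y_{n+1}-y_n|/s_n^2$ converges: its terms have conditional means at most $Cb_n\sqrt{\theta_n}/s_n^2$.

\emph{Step 2: moving averages are close to the graph.} Let $\tilde y(t)=y(t)-y_{n_j}$ and $U(t)=(\sqrt\eps\,x(t),\tilde y(t))$ on $[s_{n_j},s_{n_{j+1}})$. Translate the $y$ coordinate of $A_\eps$ in the same way. By Theorem~\ref{fast}, $|U|\le C$. Fix a scale $h$ with
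\[
\eps^{3/4}\le h\le h_*:=r^{-4q}.
\]
All constants below are independent of $h$ and of the block. Write $\av$ for the average over $\tau$ in the middle third of the block. Since $h/\ell\le r^{-2}$, every $\psi$ with $|\psi|\le C$ satisfies
\begin{equation}\label{shift}
\av[\psi(\tau+t)-\psi(\tau)]=O(r^{-2})\quad(|t|\le2h),\qquad\av[h\psi'(\tau)]=O(r^{-2}),
\end{equation}
the latter if $\psi$ is absolutely continuous. Define
\[
\bar U(\tau)=\frac1h\int_\tau^{\tau+h}U(t)\,dt,\qquad\Delta(\tau)=U(\tau+h)-U(\tau)=h\bar U'(\tau).
\]
Let $(P(\tau),W(\tau))\in A_\eps$ be the point with $P+hW=\bar U-\Delta$. Lemma~\ref{approx}, applied at $z^\circ(s_{n_j})$ with (F2), shows that the translated $A_\eps$ has a point of norm at most $C$. By (F1), $|P|+h|W|\le C$.

Use the corresponding point of $A$ in (\ref{basic}), and sum from $\tau$ to $\tau+h$. Replacing $\eps_n$ by $\eps$ costs $C/r$, by summation by parts. The noise terms are at most $C(\nu+\sqrt\nu)\le C/r$, because $|(\xi,z)|\le C/\sqrt\eps$. Replacing the sum by an integral costs $C\eps/h\le C/r$. We obtain
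\[
|U(\tau+h)-P|^2-|U(\tau)-P|^2+2\ip{hW}{\bar U-P}\le C/r .
\]
Substituting $hW=\bar U-P-\Delta$ turns this into
\[
2|\bar U-P|^2\le h\,\frac{d}{d\tau}|\bar U|^2-|U(\tau+h)|^2+|U(\tau)|^2+C/r .
\]
By (\ref{shift}),
\begin{equation}\label{near}
\av|P-\bar U|^2=\av|hW+\Delta|^2\le C/r .
\end{equation}
The same holds with $\tau$ replaced by $\tau-h$.

\emph{Step 3: oscillation at one scale.} Subscripts $x$ and $y$ denote components. Apply Lemma~\ref{rotation} with $R=r^3$, taking the first point from $(P,W)(\tau)$ and the second from $(P,W)(\tau-h)$. Multiply by $h$ and average.

The scaling that defines $A_\eps$ does not change the products $|u^i||x^{i'}|$. Both $\av|\bar U_x|^2$ and $\av|\Delta_x|^2$ are at most $C\bar e$, also after the shift by $h$. By (\ref{near}), the term with $C_0$ therefore contributes at most $C(\bar e+1/r)$. The other two terms on the right contribute at most $Cr^{-3}+hr^{3q}\le C/r$. Using (\ref{near}) on the left as well, we get
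\[
\av\ip{2\Delta_y(\tau)-\Delta_y(\tau-h)}{\bar U_y(\tau)-\bar U_y(\tau-h)}\le C(\bar e+r^{-1/2}).
\]
This inner product equals
\[
\frac h2\,\frac d{d\tau}\left(|\bar U_y(\tau)-\bar U_y(\tau-h)|^2+|\bar U_y(\tau)|^2\right)
+\frac1h\int_0^h\ip{\tilde y(\tau)-\tilde y(\tau+h)}{\tilde y(\tau-t)}\,dt .
\]
The first term has average $O(r^{-2})$. To evaluate the second, set
\[
D(t)=\av|y(\tau+t)-y(\tau)|^2,\qquad\bar D(h)=\frac1h\int_0^hD(t)\,dt .
\]
By polarization and (\ref{shift}), its integrand has average $\frac12(D(t+h)-D(t))+O(r^{-2})$. Hence
\begin{equation}\label{scale}
\bar D(2h)-\bar D(h)\le C(\bar e+r^{-1/2}).
\end{equation}

\emph{Step 4: summing the scales.} Let $h_0\in[\eps^{3/4},2\eps^{3/4})$ be of the form $2^{-i}h_*$. Since $\tilde y$ is bounded, the last part of (\ref{good}) gives $D(t)\le Ct\,r^2/(\ell\sqrt\eps)$. Thus $\bar D(h_0)\le Cr^4\eps^{1/4}\to0$. Add (\ref{scale}) over $h=h_0,2h_0,\dots,h_*/2$, and recall that $\log(1/\eps)=\gamma^*\log r$. Then
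\[
\bar D(h_*)\le\bar D(h_0)+C\log(1/\eps)\,(\bar e+r^{-1/2})\to0 .
\]
As $\bar e\to0$ too, each of our blocks has a point $\tau$ in its middle third such that
\[
e(\tau)\to0,\qquad\delta^2:=\frac1{h_*}\int_0^{h_*}|y(\tau+t)-y(\tau)|^2dt\to0 .
\]

\emph{Step 5: the starting point.} Let $\zeta=(I+h_*S)^{-1}y(\tau)$, $w=(y(\tau)-\zeta)/h_*$ and $\rho=|y(\tau)-\zeta|$. Comparison with $z^\circ(\tau)$ through (F1) and (F2) gives $\rho\le C$. So $|\zeta|,|w|\le B$ eventually, and Lemma~\ref{compare}(i) applies on $[\tau,\tau+h_*]$. Its integral term is at least $2\rho^2-2\rho\delta$. Also $\Gamma(\tau+h_*)-\Gamma(\tau)\ge-e(\tau)-o(1)$, since $\Gamma-e$ converges. We conclude that
\[
\rho^2-2\rho\delta\le e(\tau)+o(1).
\]
Hence $\rho\to0$, and eventually $|w|\le r^{4q}$. Take $N$ with $\tau\in[s_N,s_{N+1})$.
\end{proof}

\subsection{Main result}
\begin{theorem}\label{main}
Assume $(A1)$--$(A4)$. There is $\gamma^*<\infty$, depending only on $F$, $X$ and $Y$, such that the following hold almost surely if $\liminf\gamma_n>\gamma^*$, and in particular if $\gamma_n\to\infty$.
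\begin{itemize}
\item[(i)] $\eps_n|x_n|^2\to0$, and
\[
\lim_{N\to\infty}\ \sup_{n\ge N}\ \left|y_n-\Phi_{s_n-s_N}(\Pi y_N)\right|=0 .
\]
\item[(ii)] If $S$ has a zero, then there is a point $\zeta$, depending on the sample path, with $|y_n-\Phi_{s_n}(\zeta)|\to0$. The averages $s_n^{-1}\sum_{i<n}b_iy_i$ converge to a zero of $S$.
\item[(iii)] If $S$ has no zero, then $y_n$ is unbounded.
\end{itemize}
\end{theorem}
\begin{proof}
Take $N$ and $\zeta_N$ from Theorem~\ref{slow}, and let $z(t)=\Phi_{t-s_N}(\zeta_N)$. The sequence $r_j$ increases. So on the block of $N$ and on each later block, extended by one unit of time, $|\dot z|\le r^{4q}$ and $|z|\le2r^2+2r^{4q+1}\le B$. Lemma~\ref{compare}(ii), (\ref{blocks}) and the convergence of $\Gamma_n-e_n$ give
\[
\sup_{n\ge N}\left(e_n+|y_n-z(s_n)|^2\right)\le e_N+|y_N-\zeta_N|^2+o(1)\to0 .
\]
Thus $e_n\to0$. Given $\delta\in(0,1)$, fix $N$ such that the supremum is at most $\delta^2$. For every $N'\ge N$ we have $|\Pi y_{N'}-z(s_{N'})|\le\delta$. As $\Phi$ is nonexpansive, $|y_n-\Phi_{s_n-s_{N'}}(\Pi y_{N'})|\le2\delta$ for all $n\ge N'$. This proves (i). Part (iii) follows from (F2), since $z$ is Lipschitz and unbounded in that case.

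Let $z^*$ be a zero of $S$. Then $|z(t)-z^*|$ is nonincreasing, so $y_n$ is bounded. The limit set $\Omega$ of $z(\cdot)$ is compact and satisfies $\Phi_t(\Omega)=\Omega$. It lies in the ball about $z^*$ of radius $1+\sup_n|y_n-z^*|$. Choose $n$ so large that $z(s_n)$ is within $\delta$ of a point of $\Omega$, and write that point as $\Phi_{s_n}(\zeta^\delta)$ with $\zeta^\delta\in\Omega$. Then $\limsup_n|y_n-\Phi_{s_n}(\zeta^\delta)|\le2\delta$. Any limit point $\zeta$ of $\zeta^\delta$ as $\delta\to0$ has the property in (ii). The statement on averages follows from (F2), because $b_n\to0$ and $t\mapsto\Phi_t(\zeta)$ is uniformly continuous.
\end{proof}

\section{Application: SA algorithms for Lagrangian problems without strong duality}\label{sec:app}
Let $L$ be continuous on $X\times Y$. We call $F$ a \emph{descent-ascent field} of $L$ if every $(u,v)\in F(x,y)$ satisfies
\[
L(x',y)\ge L(x,y)+\ip u{x'-x},\qquad L(x,y')\le L(x,y)-\ip v{y'-y}
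\]
for all $(x',y')\in X\times Y$. Then $L$ is convex-concave and $F$ is monotone. The problem of the slower player is to maximize
\[
H(y)=\inf_{x\in X}L(x,y),
\]
where $H=-\infty$ outside $Y$. This function is concave and upper semicontinuous.

\begin{lemma}\label{saddle}
Let $F$ be a descent-ascent field satisfying $(A1)$. If $H\not\equiv-\infty$, then $S=\partial(-H)$. In particular $(A4)$ holds.
\end{lemma}
\begin{proof}
Fix $c\in\R^k$. By (\ref{resolvent}), $(x_\kappa,y_\kappa)$ is a saddle point of
\[
L(x,y)+\tfrac\kappa2|x|^2-\tfrac12|y-c|^2 .
\]
Its value $V(\kappa)$ is nondecreasing in $\kappa$. It is at least $V_0=\max_y\{H(y)-\frac12|y-c|^2\}$, which is finite. Testing the problem for $\kappa/2$ with $x_\kappa$ gives $V(\kappa/2)\le V(\kappa)-\frac\kappa4|x_\kappa|^2$. Hence $\kappa|x_\kappa|^2\to0$, and so $(1+|x_\kappa|)|\kappa x_\kappa|\to0$, as $\kappa\downarrow0$.

For every $x\in X$ we have $L(x,y_\kappa)+\frac\kappa2|x|^2-\frac12|y_\kappa-c|^2\ge V_0$. Since $L(x,\cdot)$ has an affine majorant, $y_\kappa$ stays bounded. Each limit point $y$ satisfies $H(y)-\frac12|y-c|^2\ge V_0$, so $y=(I+\partial(-H))^{-1}c$. Thus $(y,c-y)\in S$. As $c$ was arbitrary, $\partial(-H)\subseteq S$. Equality follows because $S$ is monotone and $\partial(-H)$ is maximal.
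\end{proof}

\begin{theorem}\label{lagrange}
Let $F$ be a descent-ascent field with $H\not\equiv-\infty$. Assume $(A1)$--$(A3)$ and $\gamma_n\to\infty$, or just $\liminf\gamma_n>\gamma^*$. Then almost surely there are points $y_n'$ with
\[
|y_n-y_n'|\to0,\qquad H(y_n')\to\sup_{y\in Y}\,\inf_{x\in X}L(x,y).
\]
If $H$ has a maximizer, then $y_n$ converges almost surely to a maximizer. Otherwise $|y_n|\to\infty$ almost surely.
\end{theorem}
\begin{proof}
By Lemma~\ref{saddle} and (F2), $H$ tends to $\sup H$ along every trajectory of $\Phi$. Theorem~\ref{main}(i) and a diagonal choice give the points $y_n'$. If there is a maximizer, apply Theorem~\ref{main}(ii) and (F2). If there is none, upper semicontinuity shows that $y_n'$ has no accumulation point.
\end{proof}

Consider the problem of minimizing $f(z)$ subject to $g(z)\le0$. Suppose that $f$ and the components of $g$ are finite, convex and semialgebraic, that $\partial f$ has linear growth, and that $g$ is Lipschitz. This includes the quadratic programs of \cite[Section 4]{RB}. Run stochastic descent in $z$ and projected stochastic ascent in $\mu\ge0$ on $f(z)+\mu^Tg(z)$. Assume $(A2)$, $(A3)$ and $\gamma_n\to\infty$. Assumption $(A1)$ holds for either order of the timescales, and the following hold almost surely.
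\begin{itemize}
\item[(I)] If $\mu$ is the slower variable, then $H$ is the dual function. So $\mu_n$ converges to a dual solution whenever one exists.
\item[(II)] If $z$ is the slower variable, take $L(\mu,z)=-f(z)-\mu^Tg(z)$. Then $H=-f$ on the feasible set and $H=-\infty$ elsewhere. So $z_n$ converges to a primal solution whenever one exists.
\item[(III)] To maximize $c^Ty$ subject to a linear matrix inequality $\mathcal M(y)\succeq0$, take $L(x,y)=c^Ty+\ip x{\mathcal M(y)}$, with $X$ the positive semidefinite cone and $Y=\R^k$. Then $y_n$ converges to a solution whenever one exists. If the program is merely feasible, the distance from $y_n$ to the feasible set tends to $0$ and $c^Ty_n$ tends to the optimal value.
\item[(IV)] In (II), replace $\partial f$ by a continuous monotone semialgebraic map $\Psi$ of linear growth, defined everywhere. This covers monotone games with shared constraints. Lemma~\ref{saddle} with $f=0$ and the definition of $S$ give $S=\Psi+\mathcal N_{\{g\le0\}}$ when the constraints are feasible, and this operator is maximal. By Theorem~\ref{main}(ii), the weighted averages of $z_n$ converge to a solution of the variational inequality whenever one exists.
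\end{itemize}
None of these statements needs a constraint qualification or a saddle point.

\paragraph{}
\textit{Remark:} The faster iterate really can be unbounded. Take $L(x,y)=xy$ on $\R^2$, no noise and $\gamma_n\to\infty$. This is the dual recursion of \cite[Section 4]{RB} with $f=0$ and $g(x)=x$. The linear map $(x_0,y_0)\mapsto(x_n,y_n)$ has determinant $\prod_{i<n}(1+a_ib_i)\ge1$. By Theorem~\ref{lagrange}, $y_n\to0$ from every initial point. Hence $x_n$ cannot be bounded for two linearly independent initial points. The stability asserted in \cite{RB} for that recursion therefore fails here.

\paragraph{}
It remains to show that the condition on $\gamma_n$ is exact. Our example joins a standard duality gap to a chain of $2\times2$ blocks, of the kind known to give poor error bounds for matrix inequalities (compare \cite{Sturm}).

\begin{theorem}\label{sharp}
For step sizes satisfying $(A2)$, the following are equivalent.
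\begin{itemize}
\item[(a)] $\gamma_n\to\infty$.
\item[(b)] The conclusions of Theorem~\ref{main} hold for every recursion satisfying $(A1)$, $(A3)$ and $(A4)$.
\item[(c)] For every semidefinite program that has a solution, the slower iterate of the noiseless recursion in (III) converges to a solution.
\end{itemize}
More precisely, if $\liminf\gamma_n<2^{m-1}-1$, then (c) fails, from every initial point, for a program with matrices of order $2m+3$.
\end{theorem}
\begin{proof}
We have proved (a)$\Rightarrow$(b)$\Rightarrow$(c). Suppose that $\gamma_n\le\gamma<2^{m-1}-1$ for infinitely many $n$. In the variables $y=(\lambda_1,\dots,\lambda_m,t,w)$, maximize $t$ subject to
\[
\begin{pmatrix}\lambda_{i-1}&\lambda_i\\ \lambda_i&1\end{pmatrix}\succeq0\quad(1\le i\le m),\qquad
\begin{pmatrix}\lambda_m&t\\ t&w\end{pmatrix}\succeq0,\qquad1-t\ge0,
\]
where $\lambda_0=0$. Let $\mathcal M(y)$ be the corresponding block diagonal matrix. The feasible points are those with $\lambda_1=\dots=\lambda_m=t=0$ and $w\ge0$, and all of them are optimal. We show that the $t$ coordinate $t_n$ of $y_n$ has $\limsup t_n\ge1$.

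For $\xi\succeq0$ and any $z$, put $V_i=\eps_i|x_i-\xi|^2+|y_i-z|^2$. For $i$ beyond some $n_0$ the ratio $\eps_i$ decreases, and
\begin{equation}\label{regret}
V_{i+1}\le V_i+2b_i\left(L(\xi,y_i)-L(x_i,z)\right)+Q_i,\qquad Q_i\le Ca_i^2\theta_i .
\end{equation}
First let $z=0$, and let $\xi$ be the unit multiplier of the constraint $1-t\ge0$. Then $L(\xi,\cdot)\equiv1$ and $L(\cdot,0)\ge0$. Gronwall's inequality gives $V_i\le Cs_i$. Hence $|x_i|^2\le Cs_n/\eps_n$ for $n_0\le i\le n$. Also $\sum_{i<n}Q_i\le C\sum_{i<n}a_i^2s_i=o(s_n)$, by Kronecker's lemma.

Now take a large $n$ with $\gamma_n\le\gamma$, and put $\delta=s_n^{-1/4}$. Let $z$ be the point with $\lambda_i=\delta^{2^{m-i}}$, $t=1$ and $w=1/\delta$. The matrix $\mathcal M(z)$ becomes positive semidefinite when $\delta^{2^m}$ is added to its first diagonal entry. So, uniformly for $n_0\le i\le n$,
\[
L(x_i,z)\ge1-\delta^{2^m}|x_i|\ge1-Cs_n^{(1+\gamma)/2-2^{m-2}}=1-o(1).
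\]
Use (\ref{regret}) with this $z$ and with $\xi=0$, for which $L(\xi,y_i)=t_i$. Here $V_{n_0}=O(\sqrt{s_n})$ and $V_n\ge0$. Summing over $n_0\le i<n$ gives $\sum b_it_i\ge(1-o(1))s_n$. Therefore $\limsup t_n\ge1$.
\end{proof}

\textit{Remark:} Without semialgebraicity, no step sizes satisfying $(A2)$ give Theorem~\ref{lagrange} for all problems. In the example take $m=1$, and replace the first block by the scalar constraint $-\varphi(\lambda_1)\ge0$. Choose $\varphi$ convex, Lipschitz and $C^1$, zero on $(-\infty,0]$, positive on $(0,\infty)$, and so flat that $\varphi(s_n^{-1/4})\le\sqrt{\eps_n}/s_n$ for large $n$. The feasible set is unchanged. Again $L(x_i,z)\ge1-\varphi(\delta)|x_i|\ge1-o(1)$, so $\limsup t_n\ge1$.

\section{Conclusions}
For monotone semialgebraic mean fields of linear growth with a maximal reduced operator, the slower iterate has a well-defined limiting semiflow, although the faster iterate may be unbounded. Among step sizes satisfying $(A2)$, this holds for all such problems exactly when $a_n/b_n$ outgrows every power of the slower clock. In Lagrangian problems of this class, the order of the timescales then decides whether the primal or the dual is solved, and strong duality plays no role. We have not obtained rates of convergence or the best threshold $\gamma^*$ for a given problem. Problems with a non-maximal reduced operator, and those in which the slower player is infeasible, are not covered.

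\end{document}
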